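# APPROXIMATION THRESHOLDS FOR MISALIGNED PCA: APPLICATION TO MULTIREFERENCE ALIGNMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Misaligned Principal Component Analysis (MisPCA) shifts each of $n$ samples circularly so as to maximize the leading eigenvalue of their covariance. The search is combinatorial, and in practice it is left to heuristics. We ask what fraction of the optimum an efficient algorithm can guarantee, and we answer this at both ends of the range of shifts. With a fixed number $L$ of shifts, the threshold is exactly $E[\max_{j\le L}g_j^2]/L$, where the $g_j$ are independent standard Gaussians. Semidefinite rounding comes arbitrarily close to this value, and exceeding it is NP-hard. When all shifts are allowed, using the best single sample as a template guarantees a fraction $n^{-1/2}$. This exponent cannot be improved under the randomized Exponential Time Hypothesis. We obtain the same tight exponent for maximum likelihood multireference alignment.

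## 1. INTRODUCTION

PCA loses a low-dimensional signal when each sample carries it with a different delay. Tibau-Puig, Wiesel, Nadakuditi and Hero [1] addressed this with MisPCA, the joint maximum likelihood estimate of the signal and the delays. Since the delays cannot be enumerated, they considered two substitutes: ordinary PCA, and an alternating scheme called A-MisPCA. They did not ask how close to the optimum any substitute can be guaranteed to come.

Later work on shifted data has mostly concerned random models, for instance their sample complexity [2, 3] and the exactness of relaxations [4]. The closest worst-case result we know is due to Bandeira, Charikar, Singer and Zhu [5]. It concerns multireference alignment, where all samples have the same amplitude. Using randomized reductions, they showed that any ratio above $16/17$ is NP-hard and that every constant ratio is Unique-Games-hard. We know of no polynomial-factor hardness for that problem, and of no approximation threshold for MisPCA.

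We determine two thresholds. The first is an explicit constant for each fixed range of delays. Its proof follows the subspace method of [6, 7]. In those works the objective penalizes vectors concentrated on a small part of the instance. An eigenvalue does not, so we combine the method with a multiplicative game parameter of Dinur and Steurer [8].

The second threshold is $n^{-1/2+o(1)}$, for unrestricted delays. Dinur and Manurangsi [9] proved polynomial hardness in the number of variables for general pairwise constraints. Our pairwise scores are much more rigid: they form a positive semidefinite matrix and depend only on relative shifts. We meet the first restriction with a version of the Raz–Safra consistency graph [10]. We meet the second with masking, an idea from zero-knowledge proofs [11].

Section 2 states the problem, and Section 3 gives two algorithms. Section 4 shows that both are optimal. Section 5 treats the heuristics of [1] and multireference alignment, and Section 6 concludes. The main proofs are in the Appendix.

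Throughout, $\lambda_1(\cdot)$ is the largest eigenvalue, $e_j$ is a standard basis vector, and unmarked norms are Euclidean. The circular shift on $\mathbb R^p$ is $(C_ju)[l]=u[l-j]$, with indices modulo $p$.

## 2. PROBLEM FORMULATION

The input consists of $x_1,\dots,x_n\in\mathbb Q^p$, not all zero, and a number of shifts $L=d_{\max}+1\le p$. For $\tau\in\{0,\dots,L-1\}^n$, the aligned covariance is

$$S(\tau)=\frac1n\sum_{i=1}^n C_{\tau_i}^Tx_ix_i^TC_{\tau_i}.$$

The MisPCA problem [1, eq. (4)] is

$$\lambda^{\rm MisPCA}=\max_\tau\lambda_1(S(\tau))=\max_{\|u\|=1}F(u),\qquad F(u)=\frac1n\sum_{i=1}^n\max_{0\le j<L}\langle x_i,C_ju\rangle^2. \tag{1}$$

An algorithm has *ratio* $\rho$ if, on every input, it returns $\tau$ with $\lambda_1(S(\tau))\ge\rho\,\lambda^{\rm MisPCA}$. A randomized algorithm must do so with probability at least $2/3$. We use the same terms for multireference alignment [5, eq. (6)], where $L=p$ and the objective is

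$$M(\tau)=\Big\|\frac1n\sum_{i=1}^nC_{\tau_i}^Tx_i\Big\|^2\le\lambda_1(S(\tau)). \tag{2}$$

Define the *alignment gain* $\Gamma=\lambda^{\rm MisPCA}/\lambda_1(S(0))$. Bounding the maximum over $j$ in (1) by a sum gives $1\le\Gamma\le L$. Hence ordinary PCA has ratio $1/L$.

For independent standard Gaussians $g_j$, put

$$b_L=E\max_{0\le j<L}g_j^2,\qquad \alpha_L=b_L/L.$$

Šidák's inequality [12] states that $P(\max_j|\xi_j|\le t)\ge\prod_jP(|\xi_j|\le t)$ for every centered Gaussian vector $\xi$. If its $L$ coordinates have variance $\sigma^2$, then

$$E\max_j\xi_j^2\le\sigma^2b_L. \tag{3}$$

Suppose the samples are white Gaussian noise, $p$ is fixed and $n\to\infty$. Then $F$ converges uniformly on the sphere to its mean, which is at most $b_L$ by (3), with equality at $u=e_0$. Thus $b_L$ is *the gain obtained by aligning pure noise*.

## 3. ALGORITHMS

The first algorithm is meant for small $L$. Let $K$ be the $nL\times nL$ matrix with entries $K_{ij,i'j'}=\frac1n\langle C_j^Tx_i,C_{j'}^Tx_{i'}\rangle$. Then $\lambda_1(S(\tau))$ is the maximum of $y^TKy$ over unit vectors $y$ supported on the pairs $(i,\tau_i)$. Therefore $\lambda^{\rm MisPCA}$ is at most

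$$\lambda^{\rm SDP}=\max\{\operatorname{tr}(KZ):\ Z\succeq0,\ \operatorname{tr}Z=1,\ Z_{ij,ij'}=0\text{ for }j\ne j'\}.$$

Write an optimal $Z$ as the Gram matrix of vectors $c_{ij}o_{ij}\in\mathbb R^{nL}$, where $c_{ij}\ge0$ and $o_{i0},\dots,o_{i,L-1}$ are orthonormal for each $i$. Draw $g\sim N(0,I)$ and set

$$\tau_i=\arg\max_j|\langle o_{ij},g\rangle|. \tag{4}$$

The weights $c_{ij}$ play no part in this choice.

**Proposition 3.1** *For $0<\varepsilon<\alpha_L$, the alignment (4) satisfies $\lambda_1(S(\tau))\ge(\alpha_L-\varepsilon)\lambda^{\rm SDP}$ with probability at least $(\alpha_L\varepsilon)^2/3$.*

Keeping the best of several draws gives ratio $\alpha_L-\varepsilon$ in polynomial time. Numerical errors can be absorbed in $\varepsilon$.

The second algorithm is classical template matching. Try each nonzero $C_j^Tx_k$, normalized, as $u$ in (1). Keep the best one, and align every sample to it.

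**Proposition 3.2** *For every $L$, template matching has ratio $2/(1+\sqrt{\min(n,p)})$.*

Both propositions are proved in Appendix A.1. The first adapts Rietz's projection argument [13]. The second is analogous to a bound for sparse PCA in [14].

## 4. HARDNESS OF THE ALIGNMENT PROBLEM

Our first main result matches Proposition 3.1.

**Theorem 4.1** *Fix $L\ge2$ and a small $\varepsilon>0$. It is NP-hard to distinguish data with*

$$\Gamma\ge L-\varepsilon\qquad\text{from data with}\qquad\Gamma\le b_L+\varepsilon.$$

*Consequently, no polynomial-time algorithm has a constant ratio above $\alpha_L$ unless $\rm P=NP$, and no randomized one does unless $\rm NP\subseteq BPP$.*

The proof is in Appendix A.2. The theorem says that data with nearly the largest possible gain cannot be efficiently told apart from data that gain essentially no more than noise does. The best efficient guarantee exceeds that of PCA by exactly the pure-noise gain $b_L\sim2\ln L$.

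For long ranges of shifts, template matching has the better guarantee. To show that it is optimal we assume the *randomized Exponential Time Hypothesis* (ETH): for some $c>0$, no bounded-error algorithm decides 3SAT on $\nu$ variables in time $O(2^{c\nu})$.

**Theorem 4.2** *Assume randomized ETH, and let $\varepsilon>0$. For $L=p$, no randomized polynomial-time algorithm has ratio $n^{-1/2+\varepsilon}$ for MisPCA, even on data with entries in $\{0,1\}$. The same holds for the objective (2).*

The proof is in Appendix A.3. Repeating each sample periodically only rescales both objectives. The theorem therefore also holds for $L=\lceil p^\delta\rceil$ with any fixed $0<\delta<1$, and for the range $d_{\max}=p/2$ used in Figure 1 of [1].

## 5. EXAMPLES

### 5.1. Worst-case comparison of MisPCA algorithms

Integration by parts gives $b_L=1+\frac2\pi L(L-1)\int_0^\infty te^{-t^2}P(|g_0|\le t)^{L-2}dt$, and hence the following values.

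| $d_{\max}$ | PCA, or A-MisPCA started from PCA | Threshold $\alpha_L$ |
|---|---|---|
| 1 | $1/2$ | $\frac12+\frac1\pi\approx0.818$ |
| 2 | $1/3$ | $\frac13+\frac{2}{\sqrt3\pi}\approx0.701$ |
| 3 | $1/4$ | $\frac14+\frac{2}{\sqrt3\pi}\approx0.618$ |

The middle column is exact. A-MisPCA maximizes alternately over $u$ and $\tau$, so it does at least as well as its starting point. For the converse, take $n=L$, $p=4L$ and $x_i=e_i+\eta e_{2L}$ for $0\le i<L$, with $\eta>0$ small. Then $n\lambda_1(S(0))=1+L\eta^2$, with eigenvector $u=\sum_ix_i$. The correlation $\langle x_i,C_ju\rangle$ equals $1+L\eta^2$ at $j=0$, and is $0$ or $1$ for $0<j<L$. So A-MisPCA never leaves $\tau=0$, although $\tau_i=i$ gives $n\lambda_1(S(\tau))\ge L$.

### 5.2. Application to multireference alignment

**Corollary 5.1** *The objective (2) can be approximated in polynomial time with ratio $n^{-1/2}$. Under randomized ETH, the exponent is optimal.*

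Only the algorithm remains to be given. The mean entry of each sample is unaffected by shifts, and these means add a nonnegative constant to $M$. We may therefore assume that the entries of each $x_i$ sum to zero. Let $T=\sum_i\|x_i\|^2$, and let $s=\sum_iy_i$ be the sum of the optimally aligned samples $y_i$.

First, shift the samples in turn so that each has nonnegative inner product with the running sum. This is possible because the average over all shifts is zero, and it gives $n^2M\ge T$.

Second, since $\sum_k\langle s,y_k\rangle=\|s\|^2$, some $k$ has $\langle s,y_k\rangle/\|y_k\|\ge\|s\|^2/\sqrt{nT}$. Maximizing the inner product of every sample with $x_k$ then gives $n^2M\ge\|s\|^4/(nT)$. We try every $k$.

The geometric mean of the two bounds is $\|s\|^2/\sqrt n$, so the better alignment has the stated ratio.

## 6. CONCLUSIONS

We have found the approximation threshold of MisPCA for every fixed range of delays, and its exponent in $n$ for unrestricted delays. The same exponent governs multireference alignment. These are worst-case statements, and they do not limit performance under the Gaussian model of [1]. The instances of Theorem 4.2 have $p$ superpolynomial in $n$, so the best ratio as a function of $p$ remains open.

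## A. APPENDIX

Auxiliary symbols are local to each subsection.

### A.1. Proofs of Propositions 3.1 and 3.2

For Proposition 3.1, write $\alpha=\alpha_L$, $\xi_{ij}=c_{ij}\langle o_{ij},g\rangle$ and $y_{ij}=\xi_{ij}1\{\tau_i=j\}$. By symmetry, $E[\langle o_{ij},g\rangle^21\{\tau_i=j\}]=\alpha$. Since $\sum c_{ij}^2=1$, we get $E\|y\|^2=\alpha$ and $E\|y\|^4\le E\|\xi\|^4\le3$.

Reflecting $g$ along $o_{ij}$ preserves $\tau_i$ and changes the sign of $y_{ij}$. Thus $E[y_{ij}g]=\alpha c_{ij}o_{ij}$, which gives $E[y\xi^T]=\alpha Z$ and

$$E[yy^T]-\alpha^2Z=E[(y-\alpha\xi)(y-\alpha\xi)^T]\succeq0.$$

Let $\theta$ be the probability in the proposition. Using $K\succeq0$, the bound $\lambda_1(S(\tau))\le\lambda^{\rm SDP}$ and Cauchy–Schwarz,

$$\alpha^2\lambda^{\rm SDP}\le E[y^TKy]\le E[\lambda_1(S(\tau))\|y\|^2]\le\big((\alpha-\varepsilon)\alpha+\sqrt{3\theta}\big)\lambda^{\rm SDP}.$$

Hence $\theta\ge(\alpha\varepsilon)^2/3$.

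For Proposition 3.2, let $y_k$ be the optimally aligned samples and $S$ their covariance, scaled so that $\lambda_1(S)=1$. We have $F(y_k/\|y_k\|)\ge y_k^TSy_k/\|y_k\|^2$. The average of these bounds with weights proportional to $\|y_k\|^2$ is $\operatorname{tr}S^2/\operatorname{tr}S$. Put $r=\min(n,p)$ and $\rho=2/(1+\sqrt r)$. Since $S$ has rank at most $r$ and $\lambda^2-\rho\lambda\ge-\rho^2/4$,

$$\operatorname{tr}S^2-\rho\operatorname{tr}S\ge1-\rho-(r-1)\rho^2/4=0.\qquad\blacksquare$$

### A.2. Proof of Theorem 4.1

We use the PCP theorem [15] in the following form. For some $\delta_0>0$, it is NP-hard to distinguish satisfiable formulas with three distinct variables per clause (YES) from those in which every assignment violates at least a fraction $\delta_0$ of the clauses (NO).

**Lemma A.1** *For each $\eta>0$ there are an integer $R$ and a polynomial-time construction, from such a formula, of a set $V$ and a rational subspace $0\ne\mathcal H\subset(\mathbb R^R)^V$ with the following properties.*

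- *YES: some $b\in\mathcal H$ has every block $b_v$ equal to a standard basis vector.*
- *NO: every $b\in\mathcal H$ satisfies $\sum_v\|b_v\|_\infty^2\le\eta\sum_v\|b_v\|^2$.*

*Proof.* A *game* is a distribution on pairs $(v,w)$, with maps $\pi=\pi_{vw}$ from the labels of $v$ to the labels of $w$. The map $\pi$ acts on vectors by summing over its fibers. Put $(Gf)_w=E[\pi f_v\mid w]$ and $\|Gf\|^2=E\|(Gf)_w\|^2$. Following [8], let $\Lambda(G)$ be the least constant such that

$$\|Gf\|^2\le\Lambda(G)\,E\|f_v\|_1^2\qquad\text{for all }f\ge0.$$

This parameter is submultiplicative. Given $f\ge0$ on a product game, let $f_{v,k}$ be its slice at vertex $v$ and label $k$ of the first game. For each $w'$ and each label $l'$ of $w'$, apply the bound for $G$ to the function $(v,k)\mapsto(G'f_{v,k})_{w'}[l']$. This yields

$$\|(G\otimes G')f\|^2\le\Lambda(G)\,E_v\Big\|G'\sum_kf_{v,k}\Big\|^2\le\Lambda(G)\Lambda(G')\,E\|f_{vv'}\|_1^2.$$

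*The base game.* Let $v$ be a uniform clause, labeled by its seven satisfying assignments. Choose $w$ by one of three branches.

1. With probability $1-\gamma$, $w$ is a copy of $v$ and $\pi$ is the identity.
2. With probability $\gamma/2$, $w$ is a fixed vertex with one label.
3. With probability $\gamma/2$, $w$ is a random variable of the clause and $\pi$ is restriction.

We claim that $\Lambda\le1-\gamma\delta$ in the NO case, where $\delta=\delta_0^2/576$. Write $f_v=a_v\mu_v$, with $\mu_v$ a probability vector, $a_v\ge0$ and $Ea_v^2=1$. Conditionally on any branch, the contribution to $\|Gf\|^2$ is at most $1$, by Jensen's inequality. Branch 2 contributes $(Ea_v)^2$, so we may assume $1-Ea_v\le\delta_0^2/288$.

Let $G_3$ be the operator of branch 3. Assign to each variable $w$ its more likely value under $(G_3\mu)_w$. On a clause violated by this assignment, every label disagrees with it in at least one variable. Hence

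$$\|G_3\mu\|^2\le E\|(G_3\mu)_w\|_\infty\le1-\delta_0/3.$$

Also $\|G_3(f-\mu)\|^2\le E(a_v-1)^2\le\delta_0^2/144$. Thus $\|G_3f\|\le1-\delta_0/12$, and the claim follows.

*The subspace.* Take the $T$-fold product of the base game, with $\gamma=\kappa/T$. Let $V$ be the set of $T$-tuples of clauses, and $R=7^T$. In the NO case, $\Lambda\le e^{-\kappa\delta}$.

The fibers of $\pi$ have size at most $t=7^s$, where $s$ counts the coordinates that use branch 2 or 3. Two labels that differ in a given coordinate can collide only if that coordinate is among these. This gives a form of Khot's smoothness property [16]: for $k\ne k'$,

$$E[t^21\{\pi k=\pi k'\}\mid v]\le49\gamma(1+48\gamma)^{T-1}\le\sigma:=49\kappa e^{48\kappa}/T. \tag{5}$$

We take $T$ large enough that $\sigma\le1$.

Let $\mathcal H$ consist of those $b$ for which $c_w=\pi_{vw}b_v$ depends only on $w$. A satisfying assignment gives the vector required in the YES case. To see that $\mathcal H\ne0$ in general, note that the maps of branches 2 and 3 have a common kernel of codimension at most $4$ in $\mathbb R^7$. A tensor product of nonzero kernel vectors, placed at a single $v$, lies in $\mathcal H$.

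*The NO case.* Let $b\in\mathcal H$ satisfy $E\|b_v\|^2=1$. Choose $k_v$ with $m_v:=|b_v[k_v]|=\|b_v\|_\infty$. Put $f_v=m_ve_{k_v}$ and $m=(Em_v^2)^{1/2}$. By Cauchy–Schwarz within a fiber and (5), $E(c_w[\pi k_v]-b_v[k_v])^2\le\sigma$. Therefore

$$E\langle(Gf)_w,|c_w|\rangle=E\big[m_v|c_w[\pi k_v]|\big]\ge m^2-m\sqrt\sigma. \tag{6}$$

In any fiber, let $a$ be the entry of $b_v$ of largest modulus and $a'$ the sum of the others. Then $(a+a')^4\le8a^4+8a'^4$. Moreover $a'^4\le t^2\sum_{k\ne k'}b_v[k]^2b_v[k']^2$, where the sum is over ordered pairs in the fiber. So (5) gives $E[\|c_w\|_4^4\mid v]\le16\|b_v\|^4$, and hence $E\|c_w\|_4^2\le4$.

Now use Hölder's inequality, with $\|x\|_{4/3}\le\|x\|_1^{1/2}\|x\|_2^{1/2}$:

$$E\langle(Gf)_w,|c_w|\rangle\le\big(E\|(Gf)_w\|_1^2\big)^{1/4}\,\|Gf\|^{1/2}\,\big(E\|c_w\|_4^2\big)^{1/2}\le2\Lambda^{1/4}m.$$

Together with (6), this gives $m\le\sqrt\sigma+2e^{-\kappa\delta/4}$. Choosing first $\kappa$ and then $T$ large makes $m^2\le\eta$. $\blacksquare$

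**Step 1: a Gaussian bound.** Given $b=(b_1,\dots,b_R)$ with $b_k\in\mathbb R^L$, define

$$z_j=\sum_k\theta_kb_k[J_k-j],\qquad\Phi(b)=E\max_{j\in\mathbb Z_L}z_j^2,$$

where the signs $\theta_k$ and the indices $J_k\in\mathbb Z_L$ are independent and uniform. Each $z_j$ has variance $\|b\|^2/L$, so $\Phi(b)\le\|b\|^2$. We claim that there is $\zeta>0$, depending only on $L$ and $\varepsilon$, such that

$$\Phi(b)\le(\alpha_L+\varepsilon)\|b\|^2+\zeta^{-1}\max_k\|b_k\|^2. \tag{7}$$

Otherwise there is a sequence of unit vectors $b$ with $\max_k\|b_k\|\to0$ and $\Phi(b)>\alpha_L+\varepsilon$. The vector $z$ is a sum of independent centered vectors of norms $\|b_k\|$. Along a subsequence its covariance converges, and Lindeberg's theorem gives a Gaussian limit with variances $1/L$. Since $Ez_j^4\le4$, the expectation $\Phi(b)$ converges to its Gaussian value. That value is at most $\alpha_L$ by (3), a contradiction.

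**Step 2: the samples.** Apply Lemma A.1 with $\eta=\varepsilon\zeta$. On $(\mathbb R^L)^{V\times\{1,\dots,R\}}$, let $Q$ shift every length-$L$ block circularly by one. Let $P$ be the orthogonal projection onto $\mathcal H\otimes\mathbb R^L$. It is rational and commutes with $Q$. Take one sample

$$y=P\sum_k\theta_ke_{v,k,J_k}$$

for each triple $(v,\theta,J)$, so that $n=|V|(2L)^R$. The covariance of these samples is $P/(L|V|)$. If $F_Q$ denotes the function in (1) with $Q^j$ in place of $C_j$, then

$$|V|\,F_Q(u)=\sum_v\Phi((Pu)_v).$$

In the YES case, take $u=|V|^{-1/2}b\otimes e_0$ with $b$ from the lemma. This unit vector gives $|V|F_Q(u)=1$.

In the NO case, apply the lemma to each of the $L$ coordinate slices of $Pu$. This gives $\sum_v\max_k\|(Pu)_{v,k}\|^2\le\eta$ for every unit $u$. By (7), $|V|F_Q(u)\le\alpha_L+2\varepsilon$.

**Step 3: circular shifts.** Let $W$ be the isometry that writes each length-$L$ block $B^2$ times in a row and divides by $B$, where $B$ is an integer. Set $x_i=Wy_i$. Then $\lambda_1(S(0))=1/(L|V|)$.

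For $0\le j<L$, the vectors $C_j^TWy$ and $WQ^{-j}y$ differ only in the last $j$ positions of each run. Their distance is therefore at most $2\|y\|/B\le2\sqrt R/B$. The number $\lambda_1(S(\tau))^{1/2}$ is the operator norm of the matrix with columns $n^{-1/2}C_{\tau_i}^Tx_i$, so

$$\Big|(\lambda^{\rm MisPCA})^{1/2}-\max_{\|u\|=1}F_Q(u)^{1/2}\Big|\le2\sqrt R/B.$$

Take $B=\lceil2\sqrt{R|V|}/\varepsilon\rceil$. Then $\sqrt{\Gamma/L}\ge1-\varepsilon$ in the YES case, and $\sqrt{\Gamma/L}\le\sqrt{\alpha_L+2\varepsilon}+\varepsilon$ in the NO case. The construction takes polynomial time, and $\varepsilon$ is arbitrary. $\blacksquare$

### A.3. Proof of Theorem 4.2

Moshkovitz and Raz [17] reduce 3SAT instances of size $\nu$ to systems of $N\le\nu^{1+o(1)}$ equations $\sum_{u\in e}X_u=b_e$ over $\mathbb F_2$, with three variables each. In the YES case, some assignment satisfies a fraction $1-o(1)$ of the equations. In the NO case, none satisfies more than $1/2+o(1)\le3/5$. By the sparsification lemma [18], randomized ETH excludes distinguishing these cases in time $\exp(N^{0.99})$.

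At most $3\sqrt N$ variables occur in more than $\sqrt N$ equations. By trying all their values, we may assume that no such variable remains. Equations now have at most three variables.

Fix an integer $C\ge3$ with $1/(2C)<\varepsilon$. Let $q$ be the power of two in $[N^C,2N^C)$, and put

$$n=q^2,\qquad t=\lceil9\ln n\rceil.$$

We take $N$ large. Each random choice below succeeds with probability $1-o(1)$.

**Step 1: masking.** Introduce unknowns $A_u,A'_u,B_e\in\mathbb F_q$, at most $7N$ in all. Replace equation $e$ by the two *checks*

$$B_e=\sum_{u\in e}A_u,\qquad B_e=b_e+\sum_{u\in e}A'_u.$$

In the YES case, fix an assignment satisfying a fraction $1-o(1)$ of the checks, by taking $A=B=0$ and $A'=X$. In the NO case, no assignment satisfies more than $4/5$ of them. Indeed, if both checks of $e$ hold, then $A+A'$ satisfies $e$. So does its image under an $\mathbb F_2$-linear map $\mathbb F_q\to\mathbb F_2$ that fixes $1$.

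The *homogeneous checks* are obtained by setting every $b_e$ to zero. For any vector $r$, they are all solved by

$$A=A'=r,\qquad B_e=\sum_{u\in e}r_u. \tag{8}$$

**Step 2: views.** For each $i\in\mathbb F_q^2$, draw $t$ independent uniform checks, called *view* $i$. A view is *usable* if its $t$ underlying equations are distinct and share no variables. We record three properties.

(a) On a usable view, every solution of its homogeneous checks extends to a solution (8). This holds because at most one of $A_u,A'_u$ occurs in the view, and we can use its value as $r_u$.

(b) In the NO case, no assignment satisfies $N$ different views. A fixed set of at most $4/5$ of the checks contains a given view with probability at most $(4/5)^t\le n^{-2}$. A union bound makes the failure probability at most $4^Nn^Nn^{-2N}=o(1)$.

(c) In the YES case, call a view *good* if it is usable and satisfied by the fixed assignment. Each successive check preserves these conditions with probability at least $1-o(1)-t(1+3\sqrt N)/N$. Views are therefore good independently with probability $(1-o(1))^t=n^{-o(1)}$, and $n^{1-o(1)}$ of them are good.

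**Step 3: hypersurfaces.** Place the unknowns at distinct points of a product grid of side $a=\lceil(7N)^{1/11}\rceil$ in $\mathbb F_q^{11}$. Call these points *marked*. Any values at the marked points can be interpolated by a polynomial of total degree at most $11a$. We say that a polynomial satisfies a check if its values at the marked points do.

Replace the coordinate $z_0$ by $\sum_{l=0}^{10}\theta^lz_l$, with $\theta$ chosen so that it separates the marked points. Each pair excludes at most ten values of $\theta$, so this is possible. The change is linear and invertible, and it preserves degrees. Write $z=(z_0,z')$.

Let $c_i\in\mathbb F_q^{10}$ list the values at $i\in\mathbb F_q^2$ of the monomials of degree at most three. Any four of the $c_i$ are linearly independent, since a product of three affine functions can vanish at three given points and not at a fourth. Define

$$h_i(z)=\langle c_i,z'\rangle-\chi_i(z_0),\qquad H_i=\{z:h_i(z)=0\}.$$

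Here $\chi_i$ has degree at most $4t$ and is chosen so that the marked points on $H_i$ are *exactly* the unknowns of view $i$. To obtain it, interpolate through those points. Then add a scalar multiple of the monic polynomial whose roots are their $z_0$-coordinates. Each other marked point excludes only one scalar.

By linear independence,

$$\text{any }s\le4\text{ of the sets }H_i\text{ meet in exactly }q^{11-s}\text{ points.} \tag{9}$$

Put $d=11a+4t$ and $D=4td=N^{1/11+o(1)}$. Solving for one or two coordinates of $z'$ parametrizes $H_i$ by $\mathbb F_q^{10}$ and $H_i\cap H_j$ by $\mathbb F_q^9$. A polynomial of degree at most $d$ has degree at most $D$ in these parameters. The Schwartz–Zippel lemma gives the following dichotomy.

(d) Two polynomials of degree at most $d$ agree either on all of $H_i\cap H_j$ or on at most a fraction $D/q$ of it.

**Step 4: a small group of labels.** Let $\mathcal G$ be the space of polynomials of degree at most $d$ that satisfy all homogeneous checks. Draw $g_0,\dots,g_{k-1}$ independently and uniformly from $\mathcal G$, where

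$$k=(D+1)^{10}\log_2q+2\log_2n=N^{10/11+o(1)}.$$

The restrictions of $\mathcal G$ to $H_i$ form an $\mathbb F_2$-space of dimension at most $(D+1)^{10}\log_2q$. The $g_l$ fail to span it with probability at most $n^{-2}$. We may thus assume that they span it for every $i$.

For each usable view, fix a polynomial $w_i$ of degree at most $d$ that satisfies its checks. One exists because these checks involve distinct unknowns $B_e$. For $\beta\in\mathbb F_2^k$, define

$$f_{i,\beta}=w_i+\sum_l\beta_lg_l,\qquad y_{i,\beta}=q^{-5}\sum_{z\in H_i}e_{(z,f_{i,\beta}(z))}\in\mathbb R^{q^{12}}.$$

Every $f_{i,\beta}$ satisfies view $i$, and $y_{i,\beta}$ is a unit vector. For unusable views, set $y_{i,\beta}=0$.

**Step 5: the YES case.** Let $w$, of degree at most $11a$, interpolate the fixed assignment, and let $i$ be good. Then $w-w_i$ satisfies the homogeneous checks of view $i$. By (a), it agrees on that view with a global homogeneous solution.

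The polynomial $h_i$ is nonzero at every other marked point. So there is $\phi$ of degree at most $11a$ such that $w-w_i+h_i\phi$ equals this global solution at all marked points. This polynomial lies in $\mathcal G$, and it equals $w-w_i$ on $H_i$. Hence some $\beta^i\in\mathbb F_2^k$ has $f_{i,\beta^i}=w$ on $H_i$. By (9),

$$\langle y_{i,\beta^i+\beta},\,y_{j,\beta^j+\beta}\rangle\ge1/q\qquad\text{for all good }i,j\text{ and all }\beta. \tag{10}$$

**Step 6: the NO case.** Choose any label for each view, and write $f_i$ and $y_i$ for the results. Join two distinct usable views if $f_i=f_j$ on $H_i\cap H_j$. Let $U$ be the adjacency matrix of this graph, and put $\lambda=\lambda_1(U)$ and $m_{ij}=(U^2)_{ij}$.

The views of a clique agree on their shared unknowns, so one assignment satisfies them all. By (b), there is no clique of size $N$.

Distinct nonadjacent views $i,j$ have $m_{ij}<2D$. Indeed, $f_i=f_j$ on $H_i\cap H_j\cap H_l$ for every common neighbor $l$. By (9), any $2D$ such sets would cover at least a fraction $2D/q-2D^2/q^2>D/q$ of $H_i\cap H_j$. This contradicts (d).

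We now count closed walks of length four, in the manner of [19]. By Turán's theorem, the common neighborhood of any $i,j$ contains at least $m_{ij}^2/N$ ordered pairs $(l,l')$ with $U_{ll'}=0$, equal pairs included. Counting the quadruples $(i,j,l,l')$ in two ways gives

$$\lambda^4\le\operatorname{tr}U^4=\sum_{i,j}m_{ij}^2\le N\sum_{U_{ll'}=0}m_{ll'}^2\le N(4D^2n^2+n\lambda^2).$$

The last step uses $\sum_lm_{ll}^2=\|U\mathbf 1\|^2\le n\lambda^2$. Thus $\lambda^2\le(N+2D\sqrt N)n\le3Nn$.

By (9) and (d), $\langle y_i,y_j\rangle$ equals $1/q$ on edges and lies in $[0,D/q^2]$ for all other $i\ne j$. Since $n=q^2$, every choice of labels satisfies

$$\lambda_1\big([\langle y_i,y_j\rangle]_{i,j}\big)\le1+\lambda/q+D\le1+\sqrt{3N}+D\le N-1. \tag{11}$$

**Step 7: circular shifts.** Let $\Omega=(4k)^k$. For $s\in\mathbb Z_\Omega$ with base-$4k$ digits $s_l$, define $\beta(s)\in\mathbb F_2^k$ by $\beta(s)_l=\lfloor s_l/(2k)\rfloor$. For $\beta\in\{0,1\}^k$, put $\sigma(\beta)=\sum_l2k\beta_l(4k)^l$.

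If no digit of $s$ is congruent to $-1$ modulo $2k$, then incoming carries do not affect these bits, and

$$\beta(s+\sigma(\beta'))=\beta(s)+\beta'\qquad\text{for all }\beta'. \tag{12}$$

This condition holds for a fraction $(1-1/(2k))^k\ge1/2$ of all $s$.

Let $r=2(nq^{12})^3+1$. Greedily choose integers $\ell_{v\mu}\in[0,(nq^{12})^3]$, for $1\le v\le q^{12}$ and $1\le\mu\le n$, that form a Sidon set. Their nonzero differences are then distinct modulo $r$. Set $p=\Omega r$ and

$$x_i[sr+\ell_{v\mu}]=\frac{y_{i,\beta(s)}[v]}{\sqrt{\Omega n}},$$

with all other entries zero. The nonzero entries are all equal, so the data can be rescaled to $\{0,1\}$.

Write $\tau_i=\sigma_ir+\rho_i$ with $0\le\rho_i<r$, and let $G(\tau)$ be the Gram matrix of the vectors $C_{\tau_i}^Tx_i$. If $\rho_i=\rho_j$, then

$$G(\tau)_{ij}=\frac1\Omega\sum_s\langle y_{i,\beta(s+\sigma_i)},\,y_{j,\beta(s+\sigma_j)}\rangle. \tag{13}$$

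If $\rho_i\ne\rho_j$, the two supports share at most one residue class modulo $r$. Each sample has squared norm at most $1/n$ on any one class, so $0\le G(\tau)_{ij}\le1/n$.

In the NO case, group the samples by $\rho_i$. By (11) and (13), each diagonal block of $G(\tau)$ has norm at most $N-1$. The remaining entries form a matrix of norm at most $1$. So for every $\tau$,

$$nM(\tau)\le n\lambda_1(S(\tau))=\lambda_1(G(\tau))\le N\le n^{1/(2C)}.$$

In the YES case, take $\tau_i=r\sigma(\beta^i)$ for good $i$. By (10), (12) and (13), $G(\tau)_{ij}\ge1/(2q)$ for good $i,j$. All other entries are nonnegative, so (c) gives

$$n\lambda_1(S(\tau))\ge nM(\tau)=\frac1n\sum_{i,j}G(\tau)_{ij}\ge n^{1/2-o(1)}.$$

Since $1/(2C)<\varepsilon$, an algorithm with ratio $n^{-1/2+\varepsilon}$ for either objective separates the two cases. Finally, $n=N^{O(1)}$ and $p=\exp(N^{10/11+o(1)})$. The whole procedure therefore takes time $\exp(N^{10/11+o(1)})$, including the initial enumeration and repetitions to reduce the error probability. This contradicts randomized ETH. $\blacksquare$
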